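\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\enc}{enc}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Fit}{Fit}

\begin{document}

\title{Pipelining a Reduction over Any Finite Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pipelined reduction algorithms cut each operand into segments and assume that the operation acts entry by entry. For other operations the standard algorithm is the binomial tree, whose bandwidth cost on $p$ processors is $\log p$ times the length of an operand. We prove that this factor can be removed for every finite group. The network is fully connected and one-ported, a message of $s$ bits takes time $\alpha+\beta s$, and local computation is not charged. Let $G$ be a finite group with $m=\lceil\log_2|G|\rceil\ge\lceil\log_2p\rceil^3$. Then the product of $p$ elements of $G$, together with all prefix products, can be computed in time
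\[
O\bigl(\beta m+\alpha\log p\,(\log\log(p+m))^2\bigr),
\]
where the constant does not depend on $G$. The bandwidth term is optimal up to a constant, and the latency term up to the iterated logarithms. The proof uses the classification of finite simple groups. The same bound holds for multiplication in finite rings and for composition of maps. For reduction in an arbitrary finite semigroup, it holds after multiplication by the length of the longest chain of principal ideals.
\end{abstract}

\section{Introduction}\label{intro}

In a reduction, each of $p$ processors contributes one operand, and the root must obtain the product under an associative operation. For operands of $m$ bits, a binomial tree takes time $(\alpha+\beta m)\lceil\log_2p\rceil$. Pipelining lowers this to $O(\alpha\log p+\beta m)$. Lowery and Langou~\cite{LL} gave a greedy pipeline and proved it optimal, in a unidirectional system, among the algorithms that reduce the segments in order.

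This gain rests on an assumption about the operation: a segment of the result must be determined by the same segment of the operands. The assumption fails for products of matrices, of permutations, or of residues modulo a large number. One might expect the term $\beta m\log p$ to be unavoidable for some such operations. Each product appears to need both operands in full, and $\log p$ products lie on a path to the root.

We show that for finite groups this expectation is wrong. Every finite group with $m$-bit elements has a reduction algorithm that takes time $O(\tau)$, where
\begin{equation}\label{tau}
\begin{split}
\tau&=\beta m+(\alpha+\beta L)\lambda^2L,\\
L&=\lceil\log_2p\rceil,\qquad \lambda=\log_2\log_2(p+m+2).
\end{split}
\end{equation}
This is Theorem~\ref{main}. The constant is absolute, the communication pattern does not depend on the data, and all prefix products are obtained as well. For $m\ge L^3$, the bandwidth cost is within a constant factor of the cost of sending a single operand. The theorem concerns communication only: the group is known in advance and local computation is free.

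The algorithm combines two methods. The first is a pipeline that reduces the segments in order. Lowery and Langou impose this order to save storage. It also allows a segment to depend on all earlier ones, which is enough for nilpotent groups. The second method gives each product to a team of processors, and the teams grow toward the root. It applies to matrices and permutations, and hence to the nonabelian simple groups. We then cut an arbitrary group into $O(\lambda^2)$ layers, each of which fits one of the two methods or is too small to matter. The lengths of the layers add up to at most $m$, and the costs of the layers add in the same way.

Section~\ref{other} turns to operations that are not group operations. A finite semigroup whose chains of principal ideals have at most $\Delta$ terms can be reduced in time $O(\Delta\tau)$, with a data-dependent pattern. Thus only long chains of ideals can obstruct pipelining. We do not decide whether they ever do. We also apply the in-order pipeline to tall and skinny QR factorization with at least $L$ columns, where it saves a factor $\log p$ in messages over the bandwidth-optimal algorithm of~\cite{BDGJK}.

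\section{Model}\label{model}

There are $p\ge2$ processors, numbered $0,\dots,p-1$, and any two can communicate. A message of $s$ bits takes time $\alpha+\beta s$~\cite{Hockney}. Local computation is free, which is the case $\gamma=0$ of~\cite{LL}. Only Section~\ref{qr} counts arithmetic.

The operands belong to a finite semigroup $S$, with $|S|\ge2$, that all processors know. Logarithms are to base 2. We put $m=\lceil\log|S|\rceil$, take $L$ and $\lambda$ from~\eqref{tau}, and write $\ell=1+\log L$. Note that $\ell=O(\lambda)$. All implied constants are absolute.

In a \emph{round}, each processor sends at most one message and receives at most one. An algorithm has \emph{cost} $(R,V)$ if it uses at most $R$ rounds and the lengths of the longest messages of the rounds add up to at most $V$. In a bidirectional system it takes time at most $\alpha R+\beta V$. In a unidirectional system, where a processor cannot send and receive at once, it takes at most three times as long. Indeed, the messages of a round form paths and cycles, which split into three matchings. A schedule is \emph{fixed} if the times, partners and lengths of its messages do not depend on the operands.

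Suppose that in some step each processor sends at most two messages and receives at most two. The bipartite graph of senders and receivers has a 2-edge-coloring, so the step takes two rounds. In particular, each processor can simulate two virtual ones at twice the cost. In Sections~\ref{inorder} to~\ref{groups} we therefore assume $p=2^L$, padding with identity operands.

\section{Collective Communications and Related Work}\label{related}

Processor $i$ starts with an operand $x_i$. We write $\pi_i=x_0x_1\cdots x_i$ and consider two collectives.

\noindent\textbf{Reduce:} Processor 0 obtains $\pi_{p-1}$.

\noindent\textbf{Scan:} Every processor $i$ obtains $\pi_i$.

A scan followed by one message is a reduction. We work with scans because, unlike reductions, they can be composed along a series of subgroups.

For entry-wise operations there are round-optimal pipelines~\cite{BKS,Traff}, the greedy algorithms of~\cite{LL}, the butterfly~\cite{Rab} and the two-tree algorithm~\cite{SST}. Some of these allow a noncommutative operation on the entries, but all treat different entries independently. So does the recent bandwidth-optimal scan of Yang~\cite{Yang}. Afek, Giladi and Patt-Shamir~\cite{AGP} study both kinds of operation on a different network. They pay a logarithmic factor for general operations and remove it for those that act on aligned parts of the operands. Ballard et al.~\cite{BDGJK} meet the same obstacle in the QR reduction of~\cite{DGHL}. They remove the factor $\log p$ from the bandwidth and pay it in the latency. We know of no earlier $o(m\log p)$ bandwidth bound that holds for all finite groups.

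Winograd~\cite{Win} and Spira~\cite{Spira} studied how redundant encodings speed up a single group multiplication in a circuit. Barrington and Th\'erien~\cite{BT} relate the depth of iterated products to the structure of a fixed monoid. In our problem the group grows, there are only $p$ processors, and the dependence on $|G|$ is the quantity of interest.

Several of our tools are classical. Pipelined scans on trees appear in~\cite{MP,SST}. The team multiplication follows the three-dimensional matrix product of Dekel, Nassimi and Sahni~\cite{DNS}. Lemma~\ref{ext} is the Krasner--Kaloujnine embedding~\cite{KK} read as an algorithm. Lemma~\ref{series} iterates the series of Babai and Beals~\cite{BB}, and Theorem~\ref{semi} follows the idea of Simon's factorization forests~\cite{Simon}.

\section{Standard Algorithms}\label{standard}

\paragraph{Recursive doubling}
In round $j=0,\dots,L-1$, processor $i$ sends its current value to processor $i+2^j$, if there is one, which multiplies its own value by it on the left. This is a scan of cost $(L,mL)$ for any semigroup. The binomial tree performs a reduction at the same cost.

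\paragraph{Two sweeps}
Take the complete binary tree with leaves $0,\dots,p-1$. Write $v'$ and $v''$ for the left and right children of $v$. The up-sweep computes
\[
u_i=x_i,\qquad u_v=u_{v'}u_{v''}.
\]
The down-sweep computes
\[
e_{\rm root}=1,\qquad e_{v'}=e_v,\qquad e_{v''}=e_vu_{v'}.
\]
Then $\pi_i=e_ix_i$. Each $u_v$ and each $e_v$ is a bracketed product of at most $p$ factors, the identity included. Both of our methods implement these two sweeps.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}\hline
Operation & Rounds $R$ & Bits $V$\\\hline
Any (recursive doubling) & $L$ & $mL$\\\hline
Nilpotent group & $L$ & $m+L^2$\\
Ring product, maps & $\ell L$ & $m+\ell L^2$\\
Solvable group & $\ell L$ & $m+\ell L^2$\\
Any finite group & $\lambda^2L$ & $m+\lambda^2L^2$\\\hline
Lower bound for groups & $L$ & $m$\\\hline
\end{tabular}
\caption{Cost of reduce and scan, up to absolute constants. The four middle rows are proved in this paper.}\label{costs}
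\end{table}

\subsection{Lower Bounds}\label{lower}

The usual bounds hold for every fixed schedule that reduces over a nontrivial group.

\paragraph{Latency}
The last message that a processor has received by time $t$ started by time $t-\alpha$, and its earlier receptions were complete by then. By induction, its state at time $t$ depends on at most $2^{\lfloor t/\alpha\rfloor}$ operands. The product depends on all of them, so the time is at least $\alpha L$.

\paragraph{Bandwidth}
With the other operands held constant, the product determines $x_1$. The root must therefore receive $m$ bits, which takes time $\beta m$.

If every message carries a whole group element, the first argument gives $(\alpha+\beta m)L$. Any improvement on the binomial tree must therefore split the elements. Table~\ref{costs} compares the bounds.

\section{An In-Order Algorithm for Nilpotent Groups}\label{inorder}

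Let $D$ be the set of all strings of $n$ symbols, where symbol $j$ has a prescribed length of at most $L$ bits. A \emph{triangular code} for a monoid $S$ consists of an operation $*$ on $D$ and maps $\enc:S\to D$ and $\dec:D\to S$ with two properties:
\begin{enumerate}
\item Symbol $j$ of $a*b$ depends only on symbols $1,\dots,j$ of $a$ and $b$.
\item Every bracketed $*$-product of at most $p$ encoded elements decodes to the product of those elements.
\end{enumerate}
The \emph{length} of the code is the number of bits in a string.

\begin{lemma}\label{pipe}
A monoid with a triangular code of length $M$ has a scan of cost $(8L,\,8M+8L^2)$.
\end{lemma}

\begin{proof}
Divide the $M$ bit positions into $L$ equal intervals, and group the symbols by the interval in which they start. This gives $L$ segments, some possibly empty, of at most $M/L+L$ bits each.

Place leaf $i$ on processor $i$. Place each internal node on the processor of the last leaf of its left subtree. A processor then hosts one leaf and at most one internal node. We run the two sweeps on codes.

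In the up-sweep, a node $v$ of height $h<L$ sends segment $j$ of $u_v$ to its parent in step $h+j$. It can do so because its children, if any, sent their first $j$ segments in earlier steps. In the down-sweep, a node $v$ of depth $d<L$ sends segment $j$ of $e_{v'}$ and of $e_{v''}$ to its children in step $d+j$. By then it has the first $j$ segments of $e_v$, and it has kept $u_{v'}$. Finally leaf $i$ decodes $e_i$ and multiplies by $x_i$.

Each sweep has $2L-1$ steps. In a step a processor sends at most two messages and receives at most two. Hence there are fewer than $8L$ rounds.
\end{proof}

\begin{lemma}\label{nil}
A nilpotent group $X$ of order $2^\mu$, where $\mu$ is real, has a scan of cost $(O(L),\,O(\mu+L^2))$.
\end{lemma}

\begin{proof}
Choose normal subgroups $X=X_0>\dots>X_n=1$ such that $X_{j-1}/X_j$ is central in $X/X_j$ and has prime order $r_j$. Choose $g_j\in X_{j-1}\setminus X_j$. Each element has a unique expression $g_1^{a_1}\cdots g_n^{a_n}$ with $0\le a_j<r_j$.

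Let $x$ and $y$ have exponents $a_j$ and $b_j$, and let $c_j$ be the $j$th exponent of
\[
(g_1^{a_1}\cdots g_{j-1}^{a_{j-1}})(g_1^{b_1}\cdots g_{j-1}^{b_{j-1}}).
\]
Since $g_j$ is central modulo $X_j$, the $j$th exponent of $xy$ is $a_j+b_j+c_j$ modulo $r_j$. The carry $c_j$ depends only on earlier exponents.

The code lists integers that represent the exponents modulo $r_1,\dots,r_n$, in this order. The map $\enc$ uses the least nonnegative residues.

If $r_j\le p$, the $j$th integer is one symbol of $\lceil\log r_j\rceil$ bits, and $*$ computes it modulo $r_j$.

If $r_j>p$, it is written with $\lceil\log(2pr_j)\rceil$ one-bit symbols, least significant first. Here $*$ adds the two integers and $c_j$ without reducing modulo $r_j$, and discards any overflow. In a product of $k\le p$ encoded elements the integer is at most $(2k-1)(r_j-1)$, so no overflow occurs.

Binary addition is triangular, and therefore so is this code. Exponent $j$ takes at most $4\log r_j$ bits, so the length is at most $4\mu$. Apply Lemma~\ref{pipe}.
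\end{proof}

\section{A Team Algorithm for Rings and Maps}\label{team}

In a triangular code without redundancy, the group elements that agree with the identity in their first $j$ symbols form a normal subgroup. Simple groups thus call for another idea. A node of height $h$ has $2^h$ processors below it, and we let them share its multiplication.

Let $A$ be a direct product of nontrivial finite abelian groups, called \emph{cells}. A cell of order $\nu$ is stored in $\lceil\log\nu\rceil$ bits. Let $M$ be the total length, and assume that no cell is longer than $2L+M/p$ bits. Write $a|I$ for the restriction of $a\in A$ to a set $I$ of cells.

A surjection $\dec:A\to S$ is a \emph{separable code} of length $M$ if the following holds. For every partition of the cells into $K\le\sqrt p$ parts $I_0,\dots,I_{K-1}$, some possibly empty, there are maps $\phi_{ij}$ with values in $A$ such that
\begin{equation}\label{sep}
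\dec\Bigl(\sum_{i,j}\phi_{ij}(a|I_i,\,b|I_j)\Bigr)=\dec(a)\dec(b)
\end{equation}
for all $a,b\in A$.

\begin{lemma}\label{teams}
A monoid with a separable code of length $M$ has a scan of cost $(O(\ell L),\,O(M+\ell L^2))$.
\end{lemma}

\begin{proof}
For $0\le h\le L$ put
\[
\kappa_h=\min\bigl(\lfloor h/3\rfloor,\lceil2\log L\rceil\bigr),\qquad K_h=2^{\kappa_h}.
\]
At height $h$, a cell that starts at bit position $o\in[0,M)$ belongs to part $\lfloor oK_h/M\rfloor$. Each part has at most
\[
s_h=2M/K_h+2L
\]
bits. From one height to the next, the parts either stay the same or each splits in two.

A node $v$ of height $h$ has at least $K_h^3$ leaves. Label $K_h^3$ of their processors by triples $(i,j,k)\in\{0,\dots,K_h-1\}^3$. We say that a code is stored at $v$ if processor $(0,0,k)$ holds its part $k$, for each $k$.

Two codes $a,b$ stored at $v$ are multiplied as follows.
\begin{enumerate}
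\item For each $i$, send $a|I_i$ to $(i,0,0)$ and broadcast it in the plane $(i,\cdot,\cdot)$.
\item For each $j$, send $b|I_j$ to $(0,j,0)$ and broadcast it in the plane $(\cdot,j,\cdot)$.
\item Processor $(i,j,k)$ computes part $k$ of $\phi_{ij}(a|I_i,b|I_j)$.
\item For each $k$, add these values over the plane $(\cdot,\cdot,k)$, with the result at $(0,0,k)$.
\end{enumerate}
By~\eqref{sep}, a code of the product is now stored at $v$. The planes used in any one step are disjoint. With binomial trees, the procedure takes at most $6\kappa_h+2$ rounds, and each message has at most $s_h$ bits.

Moving one code from each child to $v$, or from $v$ to each child, takes two more rounds with messages of this size. Nodes of the same height use disjoint processors. We run the two sweeps one height at a time, and $v$ keeps $u_{v'}$ between them. Since $K_0=1$, a leaf holds whole codes and can encode and decode by itself.

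The number of rounds is $O(\sum_h(1+\kappa_h))=O(\ell L)$. The number of bits is
\[
O\Bigl(M\sum_{h=1}^L(1+\kappa_h)2^{-\kappa_h}+\ell L^2\Bigr).
\]
The heights with $\kappa_h=\lfloor h/3\rfloor$ contribute at most $3\sum_{\kappa\ge0}(1+\kappa)2^{-\kappa}=12$ to the sum. The others contribute at most $L(2+2\log L)/L^2=O(1)$.
\end{proof}

\begin{lemma}\label{codes}
The following monoids have separable codes.
\begin{enumerate}
\item[(i)] A finite ring $B$ with identity, under multiplication. The length is at most $4\log|B|$.
\item[(ii)] The direct product of the monoids of all self-maps of sets of sizes $n_1,\dots,n_k\ge2$. The length is $\sum_r n_r\lceil\log n_r\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Decompose the additive group of $B$ into nontrivial cyclic summands. Consider a summand with generator $g$ and order $\nu$. If $\nu\le p$, give it one cell $\mathbb Z_\nu$ of weight $g$. If $\nu>p$, give it $d=\lceil(\log\nu)/L\rceil$ cells $\mathbb Z_{p^2}$ of weights $g,pg,\dots,p^{d-1}g$. Each cell has at most $2L$ bits, and the summand takes at most $4\log\nu$ bits.

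Put $\dec(a)=\sum_ta_tw_t$, where $w_t$ is the weight of cell $t$ and $a_t$ is read as a least nonnegative residue. For $x\in B$, let $\enc(x)$ list the coefficients of $x$, using their base-$p$ digits for the large summands.

A sum of at most $p$ encodings decodes to the sum of the encoded elements. This is because the cells $\mathbb Z_{p^2}$ do not overflow, and an overflow in a cell $\mathbb Z_\nu$ changes the value by $\nu g=0$. Define
\[
\phi_{ij}=\enc\Bigl(\Bigl(\sum_{t\in I_i}a_tw_t\Bigr)\Bigl(\sum_{t\in I_j}b_tw_t\Bigr)\Bigr).
\]
There are $K^2\le p$ terms, so~\eqref{sep} follows from distributivity.

(ii) Identify the $r$th set with $\mathbb Z_{n_r}$. Each of its points $t$ has a cell $\mathbb Z_{n_r}$ that holds the image of $t$. We compose from left to right. In cell $t$, let $\phi_{ij}$ have the value $b(a(t))$ if $t\in I_i$ and $a(t)\in I_j$, and the value 0 otherwise. This depends only on $a|I_i$ and $b|I_j$. Exactly one pair $(i,j)$ meets the condition, which gives~\eqref{sep}. The cell has at most $L$ bits if $n_r\le p$, and at most $M/n_r<M/p$ bits otherwise.
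\end{proof}

Lemmas~\ref{teams} and~\ref{codes} give the row of Table~\ref{costs} for rings and maps.

\section{An Algorithm for Any Finite Group}\label{groups}

The algorithm follows a series of subgroups from the top down and performs one scan for each factor. The next lemma shows that passing from one factor to the next needs no communication.

\begin{lemma}\label{ext}
Let $N$ be a normal subgroup of $X$. If $X/N$ and $N$ have scans of costs $(R_1,V_1)$ and $(R_2,V_2)$, then $X$ has a scan of cost $(R_1+R_2,V_1+V_2)$.
\end{lemma}

\begin{proof}
Fix a representative of each coset of $N$, choosing 1 for $N$ itself. Let $t_i$ represent $\pi_iN$, and put $t_{-1}=1$. First scan the cosets $x_iN$. Processor $i$ now knows $t_i$. It also knows $t_{i-1}$, which represents $(\pi_iN)(x_iN)^{-1}$. It forms
\[
y_i=t_{i-1}x_it_i^{-1}\in N.
\]
Next scan the elements $y_i$. The products telescope to $y_0\cdots y_i=\pi_it_i^{-1}$, and processor $i$ multiplies by $t_i$ on the right.
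\end{proof}

Applying this lemma to a composition series could take as many as $m$ scans. We need a much shorter series.

\subsection{Facts from Group Theory}

We use three published results. The Fitting subgroup $\Fit(X)$ is the largest nilpotent normal subgroup of $X$.

\noindent\textbf{(F1)} If $X$ is finite and solvable, then $|X/\Fit(X)|\le|\Fit(X)|^{9/4}$. This is the P\'alfy--Wolf bound combined with a theorem of Gasch\"utz~\cite[Theorems 3.5 and 1.12]{MW}.

\noindent\textbf{(F2)} A finite nonabelian simple group has order divisible by 4, and its outer automorphism group is solvable. The first claim follows from the odd order theorem, since a group of order $2$ modulo $4$ has a subgroup of index 2. The second is the Schreier property, a consequence of the classification~\cite{GLS}.

\noindent\textbf{(F3)} There is an absolute constant $c$ such that every finite nonabelian simple group $T$ is alternating, or is a quotient of a subgroup of some $GL_d(F)$, with $F$ a finite field and $d^2\log|F|\le c\log|T|$.

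Fact (F3) is read off from the classification and the order formulas~\cite{GLS}. For a classical group we take its natural module, and the order is $|F|^{\Theta(d^2)}$. An exceptional group of Lie type, twisted or not, acts faithfully in dimension at most 248 over a field with $|F|\le|T|$. The finitely many remaining groups affect only $c$.

\subsection{Proof of the Bound}

We call a direct product of finite nonabelian simple groups \emph{semisimple}.

\begin{lemma}\label{solv}
A solvable group $X$ of order $2^\mu$ has a scan of cost $(O(\ell L),\,O(\mu+\ell L^2))$.
\end{lemma}

\begin{proof}
Put $X_0=X$ and $X_{j+1}=X_j/\Fit(X_j)$. By (F1),
\[
\log|X_{j+1}|\le\tfrac9{13}\log|X_j|.
\]
Let $t=\lceil2\log L\rceil$. Since $(9/13)^2<1/2$, we have $\log|X_t|\le\mu/L$. Recursive doubling scans $X_t$ at cost $(L,\mu+L)$.

The groups $\Fit(X_j)$ with $j<t$ are nilpotent, and the logarithms of their orders add up to at most $\mu$. Scan them by Lemma~\ref{nil}, and combine the scans by Lemma~\ref{ext}.
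\end{proof}

\begin{lemma}\label{ss}
A semisimple group $X$ of order $2^\mu$ has a scan of cost $(O(\ell L),\,O(\mu+\ell L^2))$.
\end{lemma}

\begin{proof}
Write $X=X_1\times X_2$, where $X_1$ collects the alternating factors. We scan the two parts in turn.

We have $n\lceil\log n\rceil=O(\log(n!/2))$ for $n\ge5$. By Lemma~\ref{codes}(ii), $X_1$ therefore lies in a monoid with a separable code of length $O(\mu)$.

By (F3), $X_2$ is a quotient of a group of units in a product $B$ of matrix rings, with $\log|B|\le c\mu$. Each processor lifts its operand to that group. We scan the lifts in $B$, using the code of Lemma~\ref{codes}(i), and each processor projects its result to $X_2$.

Lemma~\ref{teams} bounds the cost of both scans.
\end{proof}

\begin{lemma}\label{series}
A group $G$ of order at most $2^m$ has a normal series with $O(\lambda)$ factors, in which the top factor has order at most $2^{m/L}$ and every other factor is solvable or semisimple.
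\end{lemma}

\begin{proof}
Let $X$ be a finite group and $Y$ its largest solvable normal subgroup. Let $Z/Y$ be the product of the minimal normal subgroups of $X/Y$. None of these is abelian, so
\[
Z/Y=T_1\times\dots\times T_k
\]
with each $T_i$ nonabelian and simple. Write $k=k(X)$, which is 0 if $X$ is solvable. Conjugation by $X$ permutes the $T_i$. Let $N$ be the kernel of this action, and put $X^+=X/N$.

The centralizer of $Z/Y$ in $X/Y$ is normal and meets $Z/Y$ trivially, so it is trivial. Thus $N/Y$ embeds in $\prod_i\mathrm{Aut}(T_i)$, and $N/Z$ embeds in $\prod_i\mathrm{Out}(T_i)$. By (F2), $N/Z$ is solvable. The three factors of the chain $1\le Y\le Z\le N$ are therefore solvable, semisimple and solvable.

The group $X^+$ acts faithfully on $k$ points, so its order divides $k!$. By (F2), its order is divisible by $4^{k(X^+)}$. The exponent of 2 in $k!$ is at most $k$. Hence
\[
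k(X^+)\le k(X)/2.
\]

Now put $G_0=G$ and $G_{j+1}=G_j^+$. Since $k(G)\le m$, we have $k(G_j)\le m2^{-j}$, and so
\[
\log|G_{j+1}|\le\log\bigl(k(G_j)!\bigr)\le m2^{-j}\log(m+1).
\]
For $j=\lceil\log(L\log(m+1))\rceil=O(\lambda)$ this is at most $m/L$. Pull the chains of $G_0,\dots,G_j$ back to $G$. The resulting series has $3(j+1)$ factors below its top factor $G_{j+1}$.
\end{proof}

\begin{theorem}\label{main}
Let $G$ be a nontrivial finite group, $m=\lceil\log|G|\rceil$ and $p\ge2$. With free local computation, reduce and scan over $G$ have fixed schedules of cost
\[
\bigl(O(\lambda^2L),\;O(m+\lambda^2L^2)\bigr).
\]
In a unidirectional or bidirectional system they take time $O(\tau)$. If $m\ge L^3$, this is
\[
O(\beta m+\alpha\lambda^2\log p).
\]
\end{theorem}

\begin{proof}
Take the series of Lemma~\ref{series}. Recursive doubling scans its top factor at cost $(L,m+L)$. Let the other factors have orders $2^{\mu_1},\dots,2^{\mu_J}$, so that $J=O(\lambda)$ and $\sum_j\mu_j\le m$. By Lemmas~\ref{solv} and~\ref{ss}, factor $j$ has a scan of cost $(O(\ell L),O(\mu_j+\ell L^2))$.

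By Lemma~\ref{ext} these costs add. Since $\ell=O(\lambda)$, the total is as stated. Every schedule used is fixed, and one further message of $m$ bits completes a reduction. Finally, if $m\ge L^3$, then
\[
\lambda^2L^2=O\bigl(m^{2/3}\log^2(m+1)\bigr)=O(m).\qedhere
\]
\end{proof}

By Section~\ref{lower}, for $m\ge L^3$ no fixed schedule improves the bandwidth term by more than a constant factor, or the latency term by more than $O(\lambda^2)$. For nilpotent groups with $m\ge L^2$, Lemma~\ref{nil} matches both lower bounds up to a constant.

\section{Other Operations}\label{other}

\subsection{Finite Semigroups}

Let $S^1$ be $S$ with an identity adjoined. The principal ideal of $x$ is $S^1xS^1$, and the elements with the same principal ideal form a $\mathcal J$-class. Let $\Delta$ be the largest number of terms in a strictly decreasing chain of principal ideals of elements of $S$. A group has $\Delta=1$.

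We use Rees's theorem in the following form~\cite[Chapter 3]{Howie}. Suppose that a $\mathcal J$-class of a finite semigroup contains some $x$, $y$ and $xy$. Then its elements can be written uniquely as triples $(a,g,b)$, with $a,b$ in index sets and $g$ in a group $H$, where $|H|\le|S|$. There are also elements $P_{ba}\in H$ such that
\[
(a,g,b)(a',g',b')=(a,\,gP_{ba'}g',\,b')
\]
whenever the product on the left stays in the class.

\begin{theorem}\label{semi}
With free local computation, reduce over any finite semigroup takes time $O(\Delta\tau)$. The schedule may depend on the operands.
\end{theorem}

\begin{proof}
Let the \emph{rank} of $x$ be the largest number of terms in a strictly decreasing chain of principal ideals that ends with $S^1xS^1$. Ranks lie between 1 and $\Delta$. A product has at least the rank of each of its factors, and equality puts the product and that factor in the same $\mathcal J$-class.

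We work in phases. At the start of a phase, processors $0,\dots,n-1$ hold elements $y_0,\dots,y_{n-1}$ whose product is $\pi_{p-1}$. Call $i$ and $i+1$ \emph{linked} if $y_i$, $y_{i+1}$ and $y_iy_{i+1}$ lie in one $\mathcal J$-class. The links divide the processors into maximal runs.

Neighbors first exchange their elements and find the links. By recursive doubling in both directions on integers of $O(L)$ bits, each processor learns the ends of its run, the index of the run and the number of runs. This takes time $O(\tau)$.

Consider a run from $i$ to $j>i$, and write $y_t=(a_t,g_t,b_t)$. By the rule above, and because staying in the class depends only on the adjacent indices $b_t,a_{t+1}$ (also part of Rees's theorem), its product is
\[
\Bigl(a_i,\ \Bigl(\prod_{t=i}^{j-1}g_tP_{b_ta_{t+1}}\Bigr)g_j,\ b_j\Bigr).
\]
Each processor knows its factor of the middle entry. The run reduces these factors on its own processors by Theorem~\ref{main}, and processor $j$ sends $y_j$ to processor $i$. All runs work at once. After time $O(\tau)$, the first processor of each run holds the product of that run.

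If there is one run, we are done. Otherwise group consecutive runs into pairs, with one triple at the end if needed. The products in group $r=0,1,\dots$ are sent to processor $r$, which multiplies them in order. This takes three rounds and ends the phase.

Each new element has a factor $y_iy_{i+1}$ with $i$ and $i+1$ not linked. The rank of this factor exceeds the rank of $y_i$ or that of $y_{i+1}$. So the least rank in the sequence rises in every phase but the last, and there are at most $\Delta$ phases.
\end{proof}

\subsection{Tall and Skinny QR Factorization}\label{qr}

The schedule of Lemma~\ref{pipe} also applies in floating point. Here a word is a real number, and arithmetic is counted. For a matrix with $n$ columns, the TSQR reduction~\cite{DGHL} uses $O(L)$ messages and $O(n^2L)$ words on its critical path. The algorithm of~\cite[Theorem 2]{BDGJK} uses $O(L^2)$ messages and $O(n^2)$ words. Overlapping the eliminations of successive columns is familiar from Givens and tiled orderings~\cite{CR,BJLR}. We note that it gives the smaller value of both costs at once.

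\begin{theorem}
Suppose that $n\ge L$ and that each processor owns between $n$ and $\rho$ consecutive rows of a real matrix with $n$ columns. A thin QR factorization can be computed in $O(L)$ rounds, with $O(n^2)$ words and $O(\rho n^2)$ operations on the critical path.
\end{theorem}

\begin{proof}
Each processor first factors its own rows. Padding leaves are omitted from the tree, and a node with one child forwards its data.

Any other internal node factors a stack of two upper triangular matrices $U$ and $W$. Its $j$th Householder reflector $H_j$ acts only on row $j$ of $U$ and rows $1,\dots,j$ of $W$. Hence row $j$ of the result is available, after $O(n^2)$ further operations, once the first $j$ rows of $U$ and $W$ have arrived. We use the up-sweep of Lemma~\ref{pipe} with segments of $\lceil n/L\rceil$ rows.

To form $Q$, the root starts with the identity matrix. A node that holds $E$ computes $H_1\cdots H_n\bigl[\begin{smallmatrix}E\\0\end{smallmatrix}\bigr]$ and passes one half to each child. This treats the columns of $E$ separately, at $O(n^2)$ operations each. We use the down-sweep with segments of $\lceil n/L\rceil$ columns. Each leaf then applies its local orthogonal factor.

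There are $O(L)$ steps, each with $O(n^2/L)$ words and $O(n^3/L)$ operations per processor. The work at a leaf is $O(\rho n^2)$.
\end{proof}

The Householder representation used in~\cite{BDGJK} can be recovered within the same bounds. The reconstruction of~\cite{Recon} needs one $n\times n$ LU factorization, one broadcast of a triangular factor, and local triangular solves.

\section{Conclusion}\label{conc}

An operation need not act entry by entry for its reduction to avoid the factor $\log p$ in bandwidth. For every finite group with $m\ge L^3$, reduce and scan need only $O(m)$ bits on the critical path, and $O(\lambda^2\log p)$ rounds suffice. The same holds for ring multiplication and for composition of maps.

The bounds are asymptotic, and the algorithms have not been implemented. For explicit matrix rings and for maps, the local steps are ordinary arithmetic. For an abstract group they are table lookups, and we make no claim that they can be done in time polynomial in $m$.

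Two questions remain. The first is whether the factor $\lambda^2$ in the latency can be removed. The second is whether Theorem~\ref{semi} holds without the factor $\Delta$. Matrix rings and monoids of maps show that long chains of ideals need not be an obstacle, but we do not know the answer even for the join operation of an arbitrary finite lattice.

\end{document}
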